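# Candlestick estimation of jump-diffusion models at a fixed sampling interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a univariate jump-diffusion whose drift, diffusion coefficient and jump measure all depend on the level. The sampling interval is fixed, and the exact high and low of each interval are recorded with the close. We assume a non-degenerate diffusion, smooth dependence on the level, and power bounds on the density of small jumps and on its derivatives. With finite jump activity, we give exact formulas for the diffusion, drift and intensity functions in terms of the law of the observations. With a bounded jump density, $N$ observations near a level suffice to estimate the three functions there at the rates $(\log N/N)^{3/7}$, $(\log N/N)^{2/7}$ and $(\log N/N)^{1/7}$. The rate for the diffusion function remains polynomial for infinite variation jumps of index less than two. Lower bounds, valid already for Lévy processes, show that the exponents are optimal, and that closing values alone allow at best logarithmic rates.

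## 1 Introduction

This paper is about separating the continuous and the discontinuous movements of a state variable without letting the sampling interval shrink. The state variable, for instance a short interest rate, follows

$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+dJ_t,$$

where $W$ is a Brownian motion and the jumps of $J$ have compensator $\nu(X_{t-},dy)dt$. The objects of interest are $\sigma^2(x)$, $\mu(x)$ and, when it is finite, the intensity $\lambda(x)=\nu(x,\mathbb R)$. The distribution of jump sizes is an unknown nuisance which may change with the level.

Mancini and Renò (2006) estimate these functions by classifying an increment as a jump when it exceeds a threshold. They prove consistency as the sampling interval $\delta$ tends to zero. Their data are daily, however, and they explain that a fixed $\delta$ causes several biases. In their baseline simulation the threshold finds about 35% of the jumps, and their correction for the others assumes Gaussian jump sizes. On Treasury bill rates below 10% they obtain 5 to 10 jumps per year, where Johannes (2004) obtains 15 to 30 from the same series. This raises the question of how accurately daily data can determine the three functions without a parametric jump law.

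Our main contribution is an answer for daily data that include the high and the low. We call the open, high, low and close of one interval a *bar*. When the jump density is bounded, and under the smoothness conditions of Section 2, the results for a sample of size $n$ are as follows.

| | $\sigma^2(x)$ | $\mu(x)$ | $\lambda(x)$ |
|---|---|---|---|
| Closes only, lower bound | $(\log n)^{-3/2}$ | $(\log n)^{-1}$ | $(\log n)^{-1/2}$ |
| Bars, lower bound | $n^{-3/7}$ | $n^{-2/7}$ | $n^{-1/7}$ |
| Bars, upper bound | $(\log n/n)^{3/7}$ | $(\log n/n)^{2/7}$ | $(\log n/n)^{1/7}$ |

The last line applies when a positive fraction of the sample falls near $x$. More generally, the exponents are $(\gamma-j)/(2\gamma+1)$ for $j=0,1,2$ and $j<\gamma$, where $\gamma$ describes the jump density at the origin. This scale runs from infinite variation jumps to Gaussian jumps, for which all three exponents approach $1/2$.

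No individual jump has to be detected. A bar reveals whether the path stayed inside any given interval of levels. The data therefore determine the transition operator of the process killed on leaving that interval. We show that the three functions can be read from the principal eigenvalue and eigenfunctions of this operator as one endpoint moves.

Most nonparametric work on level-dependent jump-diffusions requires $\delta\to0$; see Bandi and Nguyen (2003), Schmisser (2013), Ueltzhöfer (2013) and Mies (2018). For fixed $\delta$, Koskela et al. (2019) prove Bayesian consistency, without rates, when the diffusion coefficient is known. For Lévy processes it is well known that a Gaussian component makes low-frequency inference severely ill-posed (Neumann and Reiss, 2009; Reiss, 2013). The first line of the table is a version of this fact, and its proof adapts a construction of Jacod and Reiss (2014).

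Highs and lows have been used to measure volatility since Parkinson (1980) and Garman and Klass (1980). Klößner (2008), Christensen and Podolskij (2012), Bollerslev et al. (2024) and Li et al. (2025) use them for integrated or spot volatility as $\delta\to0$.

The closest method is the spectral one of Hansen et al. (1998) and Gobet et al. (2004). It recovers a continuous scalar diffusion at fixed $\delta$ from the invariant density and one eigenpair, and it relies on the generator being a differential operator. We borrow the use of eigenfunctions from these papers. Our formula for $\sigma^2$ is a version, for non-symmetric operators with jumps, of the variational formula of Hadamard (1908). It is related to the fact that a Gaussian component lets a Lévy process cross a level continuously (Millar, 1973). We know of no earlier polynomial rates for the three functions at fixed $\delta$.

Section 2 states the assumptions. Sections 3 and 4 treat finite and infinite jump activity. Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendices A and B.

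## 2 Model setup

Fix $\delta>0$, $A\ge2$ and $\gamma>0$ with $\gamma\notin\{1,2\}$. The process $X$ is an Itô semimartingale with generator

$$\mathcal Lf(x)=\tfrac12\sigma^2(x)f''(x)+\mu(x)f'(x)+\int[f(x+y)-f(x)]\,\nu(x,dy). \tag{2.1}$$

When $\gamma<1$, the term $yf'(x)1_{\{|y|\le1\}}$ is subtracted inside the integral. We assume that a non-exploding solution exists from every starting point. Estimation is local, and we take the level of interest to be $0$.

**Assumption 2.1** *Let $p=3\lceil\gamma\rceil+3$. For $x\in[-2,2]$:*

1. *$\sigma^2\ge1/A$, and $\sigma^2$, $\mu$ and $\nu(\cdot,\{|y|>1\})$ have $C^p$ norm at most $A$;*
2. *on $0<|y|\le1$, $\nu(x,dy)$ has a density $k=k_0+k_1$, where $k_0$ has $C^p$ norm at most $A$ on $[-2,2]\times[-1,1]$, and $k_1$ is $C^p$ off $y=0$ with*
$$|\partial_x^i(y\partial_y)^lk_1(x,y)|\le A|y|^{\gamma-3},\qquad i+l\le p .$$

We write $\mathcal M$ for the class of these models. Constants $c,C>0$ depend only on $\gamma,A,\delta$ and may change from line to line.

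**Remark 2.2** *Jump activity is finite when $\gamma>2$, and the jumps have finite variation when $\gamma>1$. Exponential and double exponential jump sizes give $\gamma=3$, the case in the table. It corresponds to the condition of Mancini and Renò (2006) that a jump is smaller than $\varepsilon$ with probability $O(\varepsilon)$. Gaussian jump sizes satisfy the assumption for every $\gamma$. Stable and CGMY jumps of index $\alpha\in(0,2)$, $\alpha\neq1$, give $\gamma=2-\alpha$. Variance Gamma jumps allow any admissible $\gamma<2$, and Normal Inverse Gaussian jumps any $\gamma<1$.*

With $t_i=i\delta$, we observe $X_{t_0},\dots,X_{t_n}$ and

$$H_i=\sup_{[t_{i-1},t_i]}X,\qquad L_i=\inf_{[t_{i-1},t_i]}X,\qquad i=1,\dots,n.$$

For a small number $w_0>0$, a *window* is an open interval $I=(\ell,b)\subset[-4w_0,4w_0]$ of length at least $w_0/4$. Functions on a window are extended by zero, and $\langle f,g\rangle=\int fg\,dx$.

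**Proposition 2.3** *There is $w_0=w_0(\gamma,A,\delta)>0$ such that, for every model in $\mathcal M$ and every window $I=(\ell,b)$:*

1. *There is a bounded operator $Q_I$ on $L^1(I)$, determined by the coefficients, such that for bounded Borel $f$*
$$E\big[f(X_{t_i})1_{\{\ell<L_i,\ H_i<b\}}\mid\mathcal F_{t_{i-1}}\big]=Q_If(X_{t_{i-1}}). \tag{2.2}$$
2. *Its spectral radius $e^{-\kappa\delta}$ is a simple eigenvalue, and $\kappa=\kappa(\ell,b)$ is continuously differentiable.*
3. *The right and left eigenfunctions $\phi$ and $\psi$, normalized to have integral one, are positive on $I$ and of class $C^{\lceil\gamma\rceil}$ on $[\ell,b]$. They vanish at the endpoints, with non-zero slopes.*

We fix this $w_0$ from now on. By (2.2), the quantities $\kappa,\phi,\psi$ depend only on the law of a bar given its open. Derivatives of $\phi$ and $\psi$ at $\ell$ are taken from the right.

## 3 Candlestick estimation: finite jump activity

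In this section $\gamma>2$. We first express the three functions through $\kappa,\phi,\psi$, and then turn to estimation.

### 3.1 Recovering the diffusion function

**Theorem 3.1** *Let Assumption 2.1 hold with $\gamma>2$. Let $|\ell|\le w_0/2$ and $b=\ell+w_0/2$. Then*

$$\sigma^2(\ell)=\frac{2\,\langle\psi,\phi\rangle}{\phi'(\ell)\,\psi'(\ell)}\ \frac{\partial\kappa}{\partial\ell}(\ell,b). \tag{3.1}$$

The drift and the jumps affect each factor on the right of (3.1), but their effects cancel exactly.

### 3.2 Recovering the drift and the intensity function

Let $\kappa_t$ and $\psi_t$ belong to the enlarged window $(\ell-t,b)$, and define

$$\Xi(t)=\frac{(\kappa-\kappa_t)\langle\psi_t,\phi\rangle-\frac12\sigma^2(\ell)\phi'(\ell)\psi_t(\ell)}{\int_{\ell-t}^{\ell}\psi_t(x)\,dx}.$$

The numerator measures the part of the gain in survival that is due to jumps from the added strip into $I$.

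**Theorem 3.2** *Under the conditions of Theorem 3.1, $\Xi(t)=\Xi_0+\Xi_1t+o(t)$ as $t\downarrow0$. With all functions evaluated at $\ell$,*

$$\mu=-\frac{\frac12\sigma^2\phi''+\Xi_0}{\phi'}, \tag{3.2}$$

$$\lambda=\kappa+\mu'+\frac{\frac12\sigma^2\phi'''+\big(\frac12(\sigma^2)'+\mu\big)\phi''-3\Xi_1}{\phi'}. \tag{3.3}$$

Formula (3.3) counts all jumps, including those much smaller than a typical daily move.

### 3.3 The estimator and its rates

Let $\omega=(w,T,B,B')$ consist of a width $w\in[w_0/2,w_0]$ and of intervals $T\subset[-w_0,w_0]$ and $B,B'\subset(0,w)$. Write $|\cdot|$ for Lebesgue measure, and $|\omega|=\min(|T|,|B|,|B'|)$. We slide a window of width $w$ along $T$ and measure the positions in which it contains the $i$-th bar, with open and close in prescribed places:

$$Z_i(\omega)=\big|\{t\in T:\ t<L_i,\ H_i<t+w,\ X_{t_{i-1}}\in t+B,\ X_{t_i}\in t+B'\}\big|.$$

The conditional mean of $Z_i(\omega)$, integrated over the open, is

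$$M(\omega)=\int_T\big\langle1_{t+B},\,Q_{(t,t+w)}1_{t+B'}\big\rangle\,dt .$$

The central estimate says that the coefficients are Hölder continuous functions of $M$. Put $\theta_0=\sigma^2$, $\theta_1=\mu$ and $\theta_2=\lambda$. Let $\|\cdot\|$ be the supremum norm on $[-w_0/2,w_0/2]$.

**Proposition 3.3** *Let $\gamma>2$ and $\varepsilon>0$. Suppose that two models in $\mathcal M$ satisfy*

$$\big|\sqrt{M_1(\omega)}-\sqrt{M_2(\omega)}\big|\le\varepsilon\sqrt{|\omega|}+\varepsilon^2\quad\text{for all }\omega. \tag{3.4}$$

*Then their functions $\theta_j$ differ in $\|\cdot\|$ by at most $C\varepsilon^{2(\gamma-j)/(2\gamma+1)}$, for $j=0,1,2$.*

We estimate $M$ as follows. Let $V=[-2w_0,2w_0]$. For an integer $h\ge1$, split $V$ into $2^h$ equal cells, retain the first $h$ bars that open in each cell, and set

$$\hat M_h(\omega)=\frac{|V|}{h2^h}\sum_{i\text{ retained}}Z_i(\omega).$$

Take the largest $h$ for which every cell has received $h$ bars. If there is none, define the estimators arbitrarily. Otherwise, in the spirit of Wolfowitz (1957), choose a model in $\mathcal M$ which minimizes

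$$\sup_\omega\frac{\big|\hat M_h(\omega)^{1/2}-M(\omega)^{1/2}\big|}{|\omega|^{1/2}+2^{-h/2}} \tag{3.5}$$

to within $2^{-h/2}$. The functions $M$ lie in a separable space of continuous functions, so the choice can be made measurably from a countable family. Let $\hat\theta_j$ be the coefficients of the chosen model.

The effective sample size is $N_n=\#\{0\le i\le n-2:X_{t_i}\in V\}$.

**Theorem 3.4** *Let Assumption 2.1 hold with $\gamma>2$. For all $n,N\ge2$ and $j=0,1,2$,*

$$P\left\{N_n\ge N,\ \ \|\hat\theta_j-\theta_j\|>C\Big(\frac{\log N}{N}\Big)^{\frac{\gamma-j}{2\gamma+1}}\right\}\le\frac CN. \tag{3.6}$$

**Remark 3.5** *No stationarity is needed. The count $N_n$ plays the role that local time plays for kernel estimators, and (3.6) gives consistency whenever $N_n\to\infty$. If the sampled chain is positive Harris recurrent and its invariant law charges $V$, then $N_n$ is of order $n$.*

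**Remark 3.6** *The exponents have a simple heuristic reading. About $N\eta$ bars open within $\eta$ of their low. Jumps of size about $\eta$ can change this count by a fraction $\eta^\gamma$. The change is visible when $\eta^\gamma$ exceeds $(N\eta)^{-1/2}$, that is, when $\eta>N^{-1/(2\gamma+1)}$. Such jumps carry variance $\eta^\gamma$, drift $\eta^{\gamma-1}$ and intensity $\eta^{\gamma-2}$.*

## 4 Candlestick estimation: infinite jump activity

When $\gamma<2$ the intensity may be infinite. When $\gamma<1$ the jumps may not be summable, and the drift then depends on a truncation convention. The remaining functions are recovered in the same way as before.

**Theorem 4.1** *Let Assumption 2.1 hold with $\gamma\in(0,1)\cup(1,2)$.*

1. *Formula (3.1) holds, and Proposition 3.3 and the bound (3.6) hold for $j=0$.*
2. *If $\gamma>1$, then $\Xi_0=\lim_{t\downarrow0}\Xi(t)$ exists and (3.2) holds. Proposition 3.3 and the bound (3.6) also hold for $j=1$.*

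**Remark 4.2** *For jumps of index $\alpha=2-\gamma$, the rate for the diffusion function is $(\log N/N)^{(2-\alpha)/(5-2\alpha)}$. Neither symmetry nor asymptotic stability of the small jumps is required.*

## 5 Optimality and comparison with closing values

Let $\mathcal M_L$ be the class of Lévy processes in $\mathcal M$, started at zero. For these the functions $\theta_j$ are constants.

**Theorem 5.1** *Let $j\in\{0,1,2\}$ with $j<\gamma$. For all large $n$ and every estimator $\tilde\theta$ based on $n$ bars,*

$$\sup_{\mathcal M_L}P\big\{|\tilde\theta-\theta_j|\ge c\,n^{-(\gamma-j)/(2\gamma+1)}\big\}\ge\tfrac14 .$$

**Proposition 5.2** *Let $j\in\{0,1,2\}$ with $j<\gamma$. For all large $n$ and every estimator $\tilde\theta$ based only on $X_{t_0},\dots,X_{t_n}$,*

$$\sup_{\mathcal M_L}P\big\{|\tilde\theta-\theta_j|\ge c\,(\log n)^{-(\gamma-j)/2}\big\}\ge\tfrac14 .$$

To compare the upper and lower bounds on one class, we use periodic coefficients. This is the usual way of guaranteeing recurrence while keeping constant coefficients in the class.

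**Corollary 5.3** *Let $j\in\{0,1,2\}$ with $j<\gamma$. Consider the models in $\mathcal M$ whose coefficients are 1-periodic in $x$. The minimax rate, in probability, for estimating $\theta_j(0)$ from $n$ bars lies between $n^{-(\gamma-j)/(2\gamma+1)}$ and $(\log n/n)^{(\gamma-j)/(2\gamma+1)}$.*

## 6 Conclusions

At a fixed sampling interval, closing values separate diffusion from jumps only at a logarithmic rate in the worst case. Under Assumption 2.1, adding highs and lows gives exact formulas and polynomial rates with optimal exponents. This holds for the diffusion function in all cases, for the drift when $\gamma>1$, and for the intensity when $\gamma>2$.

There are limitations. Highs and lows are assumed to be recorded without error. We have not tried to minimize the number of derivatives, and a logarithmic gap remains between the bounds. The estimator uses $\gamma$ and $A$, and the constants may be large. It shows what the data can deliver, but we make no claim about its numerical performance.

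## References

Bandi, F. and T. Nguyen (2003). On the functional estimation of jump-diffusion models. *Journal of Econometrics 116*, 293–328.

Bertoin, J. (1997). Exponential decay and ergodicity of completely asymmetric Lévy processes in a finite interval. *Annals of Applied Probability 7*, 156–169.

Bollerslev, T., J. Li, and Q. Li (2024). Optimal nonparametric range-based volatility estimation. *Journal of Econometrics 238*, 105548.

Christensen, K. and M. Podolskij (2012). Asymptotic theory of range-based multipower variation. *Journal of Financial Econometrics 10*, 417–456.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability 3*, 100–118.

Garman, M. and M. Klass (1980). On the estimation of security price volatilities from historical data. *Journal of Business 53*, 67–78.

Gobet, E., M. Hoffmann, and M. Reiss (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics 32*, 2223–2253.

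Hadamard, J. (1908). *Mémoire sur le problème d'analyse relatif à l'équilibre des plaques élastiques encastrées*. Paris: Imprimerie Nationale.

Hansen, L., J. Scheinkman, and N. Touzi (1998). Spectral methods for identifying scalar diffusions. *Journal of Econometrics 86*, 1–32.

Jacod, J. and M. Reiss (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Annals of Statistics 42*, 1131–1144.

Johannes, M. (2004). The statistical and economic role of jumps in continuous-time interest rate models. *Journal of Finance 59*, 227–260.

Klößner, S. (2008). Estimating volatility using intradaily highs and lows. Working paper, Saarland University.

Koskela, J., D. Spanò, and P. Jenkins (2019). Consistency of Bayesian nonparametric inference for discretely observed jump diffusions. *Bernoulli 25*, 2183–2205.

Kyprianou, A. (2014). *Fluctuations of Lévy Processes with Applications* (2nd ed.). Springer.

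Li, Y., I. Nolte, S. Nolte, and S. Yu (2025). Realized candlestick wicks. *Journal of Econometrics 250*, 106014.

Mancini, C. and R. Renò (2006). Threshold estimation of jump-diffusion models and interest rate modeling. Working paper. A revised version appeared in *Journal of Econometrics 160* (2011), 77–92.

Mies, F. (2018). Estimation of state-dependent jump activity and drift for Markovian semimartingales. arXiv:1811.06351.

Millar, P. (1973). Exit properties of stochastic processes with stationary independent increments. *Transactions of the American Mathematical Society 178*, 459–479.

Neumann, M. and M. Reiss (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli 15*, 223–248.

Parkinson, M. (1980). The extreme value method for estimating the variance of the rate of return. *Journal of Business 53*, 61–65.

Reiss, M. (2013). Testing the characteristics of a Lévy process. arXiv:1304.0877.

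Schmisser, E. (2013). Non parametric estimation of the coefficients of a diffusion with jumps. arXiv:1311.6435.

Ueltzhöfer, F. (2013). On non-parametric estimation of the Lévy kernel of Markov processes. *Stochastic Processes and their Applications 123*, 3663–3709.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics 28*, 75–88.

## A Mathematical appendix

We treat all admissible $\gamma$ together. Put

$$a=\sigma^2,\qquad m=\lceil\gamma\rceil-1,\qquad\beta=\gamma-m\in(0,1],\qquad q=2m+3 .$$

Then $q\ge2\gamma+1$ and $p=q+m+3$.

### A.1 The killed operator

For $f$ supported in $[-1/4,1/4]$ and $|x|\le1/2$ we can write

$$\mathcal Lf=\tfrac12af''+\mu f'+\chi f+\mathcal Kf,\qquad\mathcal Kf(x)=\int f^{(r)}(x+y)K(x,y)\,dy, \tag{A.1}$$

with $r=(2-m)^+$. If $m\ge2$, then $K=k$ and $\chi=-\lambda$. If $m\le1$, Taylor's formula gives $\chi=-\nu(\cdot,\{|y|>1\})$ and, for $0<y\le1$,

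$$K(x,\pm y)=\pm\int_y^1k(x,\pm v)\,dv\quad(m=1),\qquad K(x,\pm y)=\int_y^1(v-y)k(x,\pm v)\,dv\quad(m=0).$$

Since $\gamma\notin\{1,2\}$, in every case

$$|\partial_x^i(y\partial_y)^l\partial_y^jK|\le C|y|^{\beta-1},\qquad j\le(m-2)^+,\quad i+l+j\le p. \tag{A.2}$$

These $\partial_y^jK$ are also the weak derivatives across $y=0$.

The formal adjoint $\mathcal L^*$ has the form (A.1) too. It has the same $a$, the jump density $k^*(x,y)=k(x+y,-y)$, and lower order coefficients bounded in $C^{p-2}$. Indeed, for $m=0$ the adjoint of the small-jump part is

$$\int_{|y|\le1}\big[g(x+y)k(x+y,-y)-g(x)k(x,-y)-y\,\partial_x\{g(x)k(x,-y)\}\big]dy .$$

This equals the compensated jump operator with density $k^*$, plus

$$g'(x)\int y[k(x+y,-y)-k(x,-y)]\,dy+g(x)\int[k(x+y,-y)-k(x,-y)-y\partial_xk(x,-y)]\,dy .$$

Both integrands, with $p-2$ derivatives in $x$, are $O(|y|^{\gamma-1})$. The cases $m\ge1$ are the same without compensation.

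Let $d(u)$ be the distance from $u$ to $\{0,1\}$. We use three spaces on $(0,1)$.

- $\mathcal E$ consists of the $g\in C^m(0,1)$ with $\sum_{i\le m}\sup d^{1-\beta}|g^{(i)}|<\infty$.
- $\mathcal D$ consists of the $f$ that vanish at both ends and have $f''\in\mathcal E$.
- $\mathcal D_1$ consists of the $f$ that vanish at both ends and have $f''\in L^1$.

The last two carry the norm of $f''$. We have $\mathcal D\subset\mathcal D_1\subset C^1[0,1]$, and for $f\in\mathcal D$

$$\Big|f(u)-\sum_{i=1}^{m+1}f^{(i)}(0)\frac{u^i}{i!}\Big|\le C\|f\|_{\mathcal D}\,u^{1+\gamma}. \tag{A.3}$$

The spaces are transported to a window by the affine map. In $\mathcal Kf$ we always use the zero extension of $f$, whose second derivative is a finite measure with atoms at the endpoints. For $f,g\in\mathcal D_1$ on a window,

$$\langle g,\mathcal Lf\rangle=\langle\mathcal L^*g,f\rangle. \tag{A.4}$$

For the differential part this is integration by parts. For the jump part it follows by mollifying the zero extensions, because $K$ has an integrable singularity.

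Finally, let $\|f\|_*=\sup\langle g,f\rangle$, the supremum being over functions $g$ on the window with $|g|\le1$ and Lipschitz constant at most one. Write $\rho=e^{-\kappa\delta}$.

**Lemma A.1** *If $w_0$ is small, Proposition 2.3 holds, and so do the following statements for all windows $(\ell,\ell+w)$. Statements (a)–(c) also hold for $\mathcal L^*,Q^*,\psi$.*

(a) *$\mathcal L\phi=-\kappa\phi$ in the window. The map $(\ell,w)\mapsto(\kappa,\phi(\ell+w\,\cdot))\in\mathbb R\times\mathcal D$ is bounded in $C^q$. The function $w\phi(\ell+wu)$ is within $1/10$ of $\frac\pi2\sin\pi u$ in $C^1$.*

(b) *$\|Qf\|_{\mathcal D_1}\le C\|f\|_*$. After transport to $(0,1)$, the operator $Q:L^1\to\mathcal D_1$ is Lipschitz in $(\ell,w)$.*

(c) *$\|f\|_{L^1}\le C\big(\|(\rho-Q)f\|_{L^1}+|\int f|\big)$.*

(d) *$Q_{(-4w_0,4w_0)}1_B(x)\ge c|B|$ for $x\in V$ and Borel $B\subset V$.*

**Proof.** *First step: a short window is a small perturbation.* Under $x=\ell+wu$, the operator $2w^2\mathcal L/a(\ell)$ becomes $\partial^2+\mathcal B$. The differential part of $\mathcal B$ has coefficients of $C^m$ norm $O(w)$. Its integral part has kernel $2w^{3-r}K(\ell+wu,wv)/a(\ell)$.

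Differentiate the integral part at most $m$ times, putting derivatives on $f$ until it carries two, and the remaining ones on the kernel. By (A.2), the result is a sum of integrals of $f$, $f'$ and $f''$ against kernels bounded by $Cw^\beta|v|^{\beta-1}$. For $f\in\mathcal D$, the measure $f''$ consists of two endpoint atoms and a density $O(d^{\beta-1})$. Splitting at $|z-u|=d(u)/2$ gives

$$\int_0^1d(z)^{\beta-1}|z-u|^{\beta-1}dz\le Cd(u)^{\beta-1}. \tag{A.5}$$

So $\mathcal B$ has norm at most $Cw^\beta$, both from $\mathcal D$ to $\mathcal E$ and from $\mathcal D_1$ to $L^1$. Here $C$ does not depend on $w_0$.

Derivatives in $\ell$ and $w$ act on $K$ through $\partial_x$ and $y\partial_y$. Since $q+1+m=p-2$, the same argument bounds $q+1$ such derivatives of $\mathcal B$. Hence $\mathcal B$ is bounded in $C^q$ as a function of the window. All this also applies to $\mathcal L^*$.

*Second step: spectral theory.* The map

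$$(z,f)\mapsto\Big(f''+\pi^2f+z\sin\pi u,\ \int f\Big)$$

is an isomorphism from $\mathbb R\times\mathcal D$ to $\mathcal E\times\mathbb R$. By the implicit function theorem, for small $\mathcal B$ the operator $\partial^2+\mathcal B$ has an eigenvalue $-\tilde\kappa$ near $-\pi^2$, with an eigenfunction near $\frac\pi2\sin\pi u$. Both are analytic in $\mathcal B$. This gives the functions in (a), and they are positive. By (A.4), $\mathcal L$ and $\mathcal L^*$ have the same eigenvalue.

Consider the $s\in\mathbb C$ that lie on or to the right of the wedge $-2\pi^2+\mathbb R_+e^{\pm3\pi i/4}$ and satisfy $|s+\pi^2|\ge1$. There the resolvent of the Dirichlet Laplacian has norm at most $C/(1+|s|)$ on $L^1$, and at most $C$ from $L^1$ to $\mathcal D_1$. A Neumann series gives the same bounds for $\partial^2+\mathcal B$. So this operator generates an analytic semigroup, and the spectral projection $\Pi$ for the disc $|s+\pi^2|<1$ has rank one. The contour formula gives

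$$\big\|e^{t(\partial^2+\mathcal B)}-e^{-\tilde\kappa t}\Pi\big\|_{L^1\to\mathcal D_1}\le Ce^{-2\pi^2t},\qquad t\ge1. \tag{A.6}$$

Define $Q=e^{\delta\mathcal L}$ on the window. It corresponds to $t=a(\ell)\delta/(2w^2)$, which is large when $w_0$ is small. Then (A.6) shows that $\rho$ is the spectral radius and is simple. It also shows that $\rho-Q$ has a bounded inverse on the kernel of $\Pi$, which gives (c). The integral kernel of $\Pi$ is close to $2\sin\pi u\sin\pi v$, so (A.6) gives (d).

The Lipschitz statement in (b) follows from the contour formula. By (A.4), $e^{t\mathcal L^*}$ is the adjoint of $e^{t\mathcal L}$. Since $e^{\delta\mathcal L^*/2}$ maps bounded functions into $C^1$, we have $\|e^{\delta\mathcal L/2}f\|_{L^1}\le C\|f\|_*$. Applying $e^{\delta\mathcal L/2}$ once more proves (b).

*Third step: proof of (2.2).* Let $g\in C_c^\infty(I)$. For small $s>0$, the first step shows that $f=(s-\mathcal L)^{-1}g$ lies in $\mathcal D$. So $f$ is continuous on $\mathbb R$ and $C^2$ inside $I$.

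Let $\tau_l$ be the exit times from an increasing sequence of relatively compact open intervals that exhaust $I$, and let $\tau=\lim\tau_l$. Then $\{\tau>\delta\}=\{\ell<L_1,H_1<b\}$. Itô's formula applies up to $\tau_l$, after approximating $f$ uniformly by $C_b^2$ functions that equal $f$ near the smaller interval. By quasi-left-continuity, $X_{\tau_l}\to X_\tau\notin I$ on $\{\tau<\infty\}$. Therefore

$$E\Big[\int_0^\tau e^{-st}g(X_t)\,dt\ \Big|\ \mathcal F_0\Big]=f(X_0).$$

Uniqueness of Laplace transforms and right-continuity give $E[g(X_t)1_{\{t<\tau\}}|\mathcal F_0]=e^{t\mathcal L}g(X_0)$. The same argument applies from time $t_{i-1}$, and a monotone class argument gives (2.2). •

### A.2 The exact formulas

**Proof of Theorems 3.1 and 3.2, and of the formulas in Theorem 4.1.** Let $F=\mathcal K\phi$, which is defined on both sides of $\ell$. The estimate (A.5) also holds for $u$ outside $(0,1)$. So near $\ell$ the $m$-th weak derivative of $F$ is a function of order $|x-\ell|^{\beta-1}$. Hence there are bounded numbers $F_i$ such that

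$$F(\ell+v)=\sum_{i<m}F_iv^i+O(|v|^{\gamma-1}) \tag{A.7}$$

for $v$ of either sign. Inside $I$, the eigenvalue equation reads

$$\tfrac12a\phi''+\mu\phi'+\chi\phi+F=-\kappa\phi. \tag{A.8}$$

On the larger window $(\ell-t,b)$, the zero extension of $\phi$ has a kink at $\ell$. There $\mathcal L\phi$ is the function $-\kappa\phi+F1_{(\ell-t,\ell)}$ plus an atom of mass $\frac12a(\ell)\phi'(\ell)$ at $\ell$.

By (A.4), $\langle\psi_t,\mathcal Lf\rangle=-\kappa_t\langle\psi_t,f\rangle$ for $f\in\mathcal D_1$ on the larger window. Since $\psi_t$ is continuous, smoothing the kink extends this identity to $f=\phi$. We obtain

$$(\kappa-\kappa_t)\langle\psi_t,\phi\rangle=\tfrac12a(\ell)\phi'(\ell)\psi_t(\ell)+\int_{\ell-t}^\ell\psi_tF. \tag{A.9}$$

On the strip $\psi_t\le Ct$, so by (A.7) the last integral is $o(t)$. By Lemma A.1(a), $\psi_t(\ell)/t\to\psi'(\ell)$. Dividing (A.9) by $t$ and letting $t\downarrow0$ gives (3.1).

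Now let $m\ge1$. On the strip,

$$\psi_t(\ell+v)=\psi_t'(\ell-t)\,(v+t)\,(1+O(t)),\qquad-t<v<0. \tag{A.10}$$

By (A.9), $\Xi(t)$ is the average of $F$ over the strip with weight $\psi_t$. The average of $v$ with this weight is $-t/3+O(t^2)$. So $\Xi_0=F_0$ and, if $m\ge2$, $\Xi_1=-F_1/3$. Equation (A.8) at $\ell$ gives (3.2). For $m\ge2$ we have $\chi=-\lambda$, and the derivative of (A.8) at $\ell$ gives (3.3). •

### A.3 Stability

**Proof of Proposition 3.3, for all $\gamma$ and $j<\gamma$.** Define $\eta$ by $\varepsilon=\eta^{\gamma+1/2}$. We may assume that $\varepsilon$ is small, since the coefficients are bounded. Write $\Delta$ for the value in model 1 minus the value in model 2. We use windows $(\ell,\ell+w)$ with $|\ell|\le w_0$ and $w\in[w_0/2,w_0]$.

*First step: eigenvalues and weak norms.* Take $T\ni\ell$ of length $\varepsilon$ in (3.4). Then $M_1,M_2\le C\varepsilon$, so $|\Delta M|\le C\varepsilon^2$. The Lipschitz property in Lemma A.1(b) now gives $|\langle1_{\ell+B},\Delta Q\,1_{\ell+B'}\rangle|\le C\varepsilon$. A Lipschitz function is a signed mixture of indicators of intervals, so

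$$\|\Delta Q\,\phi_1\|_*\le C\varepsilon .$$

We have $\Delta\rho\,\langle\psi_2,\phi_1\rangle=\langle\psi_2,\Delta Q\,\phi_1\rangle$ and $\langle\psi_2,\phi_1\rangle\ge c$. Hence $|\Delta\rho|+|\Delta\kappa|\le C\varepsilon$. Interpolation with the $C^q$ bound gives

$$|\Delta\kappa|+|\nabla\Delta\kappa|\le C\varepsilon^{1-1/q}\le C\eta^\gamma. \tag{A.11}$$

Put $e=\Delta Q\,\phi_1-\Delta\rho\,\phi_1$. Then $\|e\|_*\le C\varepsilon$ and $(\rho_2-Q_2)\Delta\phi=e$. The function $f=\rho_2\Delta\phi-e=Q_2\Delta\phi$ satisfies

$$(\rho_2-Q_2)f=Q_2e,\qquad\Big|\int f\Big|\le C\varepsilon .$$

Lemma A.1(b) and (c) give $\|f\|_{L^1}\le C\varepsilon$. Since $\rho_2f=Q_2(f+e)$, also $\|f\|_{\mathcal D_1}\le C\varepsilon$. Thus

$$\|\rho_2\Delta\phi-\Delta Q\,\phi_1\|_{\mathcal D_1}+\|\Delta\phi\|_*\le C\varepsilon. \tag{A.12}$$

The same holds for $\psi$ and $Q^*$.

*Second step: boundary derivatives.* We claim that, for $|\ell|\le3w_0/4$,

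$$|\Delta\phi^{(i)}(\ell)|+|\Delta\psi^{(i)}(\ell)|\le C\eta^{\gamma+1-i},\qquad1\le i\le m+1. \tag{A.13}$$

Fix $w$, and let a superscript $t$ refer to the window $(t,t+w)$. Put $f_i(t)=(\Delta\phi^t)^{(i)}(t)$. By (A.3) and Lemma A.1(a),

$$\Phi(t,u):=\frac1{u^2}\int_0^u\Delta\phi^t(t+v)\,dv=\sum_{i=1}^{m+1}\frac{f_i(t)\,u^{i-1}}{(i+1)!}+R(t,u),$$

where $\|f_i\|_{C^q}\le C$ and $\|R(\cdot,u)\|_{C^q}\le Cu^\gamma$.

Take a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,q-1$. Center it at $\ell$ and rescale it to the bandwidths $b_l=2^{-l}w_0/8$. Let $G_0$ be the first of these kernels. For $l\ge1$, let $G_l$ be the kernel with bandwidth $b_l$ minus the kernel with bandwidth $b_{l-1}$. Then for $g\in C^q$,

$$g(\ell)=\sum_{l\ge0}\int G_lg,\qquad\Big|\int G_lg\Big|\le C2^{-ql}\|g\|_{C^q}. \tag{A.14}$$

Let $\varepsilon^2\le u\le w$, $B=(0,u)$ and $|T|\le4b_l$. Since $Q^t1(t+v)\le Cv$, we have $M_1,M_2\le Cb_lu^2$. So (3.4) gives $|\Delta M|\le C\varepsilon\sqrt{b_lu^3}$ for every $B'$.

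The function $(t,z)\mapsto G_l(t)\phi_1^t(t+z)/\rho_2^t$ vanishes at $z=0$ and at $t=\ell-2b_l$. Its mixed derivative has $L^1$ norm at most $C/b_l$. It is therefore a signed mixture of indicators of rectangles $T\times B'$, with total mass at most $C/b_l$. Together with (A.12), this yields

$$\Big|\int G_l(t)\Phi(t,u)\,dt\Big|\le\frac{C\varepsilon}{\sqrt{b_lu}}. \tag{A.15}$$

Let $u_l=4^l\eta$, and suppose first that $u_l\le w$. By (A.14) and (A.15), the polynomial $\sum_iu^{i-1}\int G_lf_i/(i+1)!$ is bounded on $[u_l/2,u_l]$ by

$$C\big(\varepsilon2^{-l/2}\eta^{-1/2}+2^{-ql}4^{\gamma l}\eta^\gamma\big)\le C2^{-l/2}\eta^\gamma .$$

Equivalence of norms on polynomials of degree $m$ gives

$$\Big|\int G_lf_i\Big|\le C2^{-l/2}\eta^\gamma u_l^{1-i}\le C2^{-l/2}\eta^{\gamma+1-i}.$$

If $u_l>w$, the last bound follows directly from (A.14), because then $2^{-ql}\le C2^{-l}\eta^\gamma$. Summing over $l$ proves (A.13) for $\phi$. For $\psi$, exchange the roles of $B$ and $B'$.

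*Third step: the coefficients.* Let $|\ell|\le w_0/2$ and $w=w_0/2$. By (A.12), $|\Delta\langle\psi_t,\phi\rangle|\le C\varepsilon$ for $0\le t\le\eta$. Formula (3.1), with (A.11) and (A.13), gives

$$\|\Delta a\|\le C\eta^\gamma.$$

Let $m\ge1$ and $t\le\eta$. By (A.3) and (A.13), $|\Delta\psi_t|\le C\eta^{1+\gamma}$ on $[\ell-t,\ell]$. By (A.11), $|\Delta(\kappa-\kappa_t)|\le C\eta^{1+\gamma}$. Subtract the two versions of (A.9), and use the expansion (A.7). This gives

$$\Big|\sum_{i<m}\Delta F_i\int_{-t}^0\psi_{1,t}(\ell+v)\,v^i\,dv\Big|\le C\eta^{1+\gamma}.$$

By (A.10), the $i$-th integral equals

$$\psi_{1,t}'(\ell-t)\,\frac{(-1)^it^{i+2}}{(i+1)(i+2)}\,(1+O(t)).$$

Take $t=\eta/m,2\eta/m,\dots,\eta$, and divide each inequality by $\eta^2\psi_{1,t}'(\ell-t)$. We obtain a linear system for the numbers $\eta^i\Delta F_i$. Its matrix is within $O(\eta)$ of a fixed invertible matrix of Vandermonde type. Hence $|\Delta F_i|\le C\eta^{\gamma-1-i}$. Now (3.2) and (A.13) give

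$$\|\Delta\mu\|\le C\eta^{\gamma-1}.$$

Let $m\ge2$. The interpolation inequality $\|g'\|\le C(\eta^{-1}\|g\|+\eta^m\|g^{(m+1)}\|)$ gives $\|\Delta a'\|+\|\Delta\mu'\|\le C\eta^{\gamma-2}$. Every quantity on the right of (3.3) therefore differs between the models by at most $C\eta^{\gamma-2}$, and so $\|\Delta\lambda\|\le C\eta^{\gamma-2}$. •

### A.4 The statistical error

**Proof of Theorem 3.4, and of (3.6) in Theorem 4.1.** We have $0\le Z_i(\omega)\le|\omega|$. By (2.2), the conditional mean of $Z_i(\omega)$ is $g_\omega(X_{t_{i-1}})$, where

$$g_\omega(x)=\int_T1_{t+B}(x)\,Q^t1_{t+B'}(x)\,dt,\qquad\int_Vg_\omega=M(\omega).$$

By Lemma A.1(b), the total variation of $g_\omega$ is at most $C|T||B'|$. Substituting $v=x-t$ and using the Lipschitz dependence on $t$ shows that it is also at most $C|B|$. So it is at most $C|\omega|$.

Fix $h$ and put $e=2^{-h}|\omega|$. Whether a bar is retained is known at its open. Let $\bar M$ be obtained from $\hat M_h(\omega)$ by replacing each $Z_i$ by its conditional mean. The variation bound gives $\bar M\le M+Ce$ always, and $|\bar M-M|\le Ce$ when all cells are full.

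The difference $\hat M_h-\bar M$ is a martingale sum. Its increments are bounded by $Ce/h$ and its predictable variance by $Ce(M+e)/h$. By Freedman (1975), a martingale with increments bounded by $b$ and predictable variance bounded by $v$ exceeds $\sqrt{2vz}+bz$ in absolute value with probability at most $2e^{-z}$.

Take $z$ to be a large multiple of $h$. Apply the inequality on a net of mesh $4^{-h}$ for the seven real parameters of $\omega$. Outside an event of probability at most $4^{-h}$, if all cells are full, then on the net

$$|\hat M_h-M|\le C\big(\sqrt{eM}+e\big),\qquad\text{and so}\qquad|\hat M_h^{1/2}-M^{1/2}|\le C\sqrt e .$$

The quantities $\hat M_h$, $M$ and $|\omega|$ are Lipschitz in the parameters. For $\hat M_h$, this holds because $Z_i$ is the length of an intersection of intervals. Hence the criterion (3.5) at the true model is at most $C2^{-h/2}$.

The chosen and the true model then satisfy (3.4) with $\varepsilon=C2^{-h/2}$. Section A.3 gives

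$$\|\hat\theta_j-\theta_j\|\le C2^{-h(\gamma-j)/(2\gamma+1)}.$$

It remains to bound $h$ from below. By Lemma A.1(d), an open in $V$ is followed by an open in any given cell with conditional probability at least $c2^{-h}$. The exponential supermartingale bound shows that the event that $N_n\ge N$ and some cell has fewer than $h$ opens has probability at most $2^h\exp(h-cN2^{-h}/2)$.

Let $h_N$ be the largest integer with $2^{h_N}\le c'N/\log N$, where $c'$ is small. For $h=h_N$ this probability is at most $C/N$. Outside that event, $N_n\ge N$ implies that the selected $h$ is at least $h_N$. Since $\sum_{h\ge h_N}4^{-h}\le C/N$, (3.6) follows. •

## B Lower bounds

By scaling we may take $\delta=1$. Let $\eta$ be small. Model 0 is standard Brownian motion. Model 1 is the Lévy process with mean zero, total variance one and Lévy measure

$$\nu(dy)=c_0\eta^{\gamma-3}(|y|/\eta)^{m+1}e^{y/\eta}1_{\{y<0\}}\,dy .$$

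For small fixed $c_0$, both lie in $\mathcal M_L$. For $j<\gamma$, their values of $\theta_j$ differ by a fixed positive multiple of $\eta^{\gamma-j}$. In this appendix $\varepsilon=\int y^2\nu(dy)$, which is a fixed multiple of $\eta^\gamma$.

**Lemma B.1** *The squared Hellinger distance between the laws of one bar under the two models is at most $C\varepsilon^2\eta$.*

**Proof.** Describe a bar by $w=H_1-L_1$, $x=-L_1$ and $y=H_1-X_1$. Both processes have a Gaussian part, so $0<x,y<w$ almost surely.

Let $\Lambda=\log(1/\eta)$. Under both models, $w\notin[1/\Lambda,\Lambda]$ with probability at most $Ce^{-c\Lambda^2}$. For large $w$ this follows from the exponential martingale inequality. For small $w$, apply the Gaussian concentration bound to $\lfloor\Lambda^2\rfloor$ independent increments: each lies in $[-1/\Lambda,1/\Lambda]$ with probability bounded away from one. We may therefore assume $1/\Lambda\le w\le\Lambda$.

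*First step: a formula for the density.* The Laplace exponent of model 1 is

$$\Psi(\theta)=\tfrac12\theta^2\big(1+\varepsilon g(\eta\theta)\big),$$

where $g$ is a fixed rational function. Its only pole is $-1$, it is bounded at infinity, and $g(0)=0$.

Let $W=W^{(s)}$ now denote the scale function. It vanishes on $(-\infty,0]$ and has Laplace transform $1/(\Psi-s)$. For $v\ge0$, $W(v)$ is the sum of the residues of $e^{\theta v}/(\Psi(\theta)-s)$.

We use Suprun's formula (Bertoin, 1997; Kyprianou, 2014, Theorem 8.7). For $s\ge0$, a spectrally negative Lévy process started at $0$ and killed on leaving $(\ell,b)$ has $s$-resolvent density

$$z\mapsto\frac{W(-\ell)W(b-z)}{W(b-\ell)}-W(-z).$$

The killed generator is a Dirichlet Laplacian plus first order and bounded terms. So its semigroup is given by the contour formula, with contours ending in the rays $\arg s=\pm3\pi/4$, and the resolvent formula extends analytically in $s$. Applying $-\partial_\ell\partial_b$, we find that the density of $(x,y,w)$ is

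$$p_1=\frac1{2\pi i}\int e^s\hat p_1(s)\,ds,\qquad\hat p_1=\frac{D(x)D(y)-W(x)W(y)D'(w)}{W(w)^3}, \tag{B.1}$$

where $D(v)=W'(v)W(w)-W(v)W'(w)$. The contour passes to the right of the zeros of $s\mapsto W(w)$.

For Brownian motion put $\alpha=\sqrt{2s}$ and $r=\operatorname{Re}\alpha\ge0$. Then $W_0(v)=2\alpha^{-1}\sinh\alpha v$, $D_0(v)=4\alpha^{-1}\sinh\alpha(w-v)$, and

$$\hat p_0=2\alpha\,\frac{\sinh\alpha x\,\sinh\alpha y+\sinh\alpha(w-x)\,\sinh\alpha(w-y)}{\sinh^3\alpha w}. \tag{B.2}$$

*Second step: moderate $s$.* Let $Y=\Lambda^8$ and $|s|\le2Y$. Write $\mathcal P$ for any bound of the form $C(|s|+w+1/w)^C$.

Each root of $\Psi=s$ lies either in the disc $|\eta\theta+1|<1/2$, or in one of the two discs of radius $1/(1+w)$ around $\pm\alpha$. Indeed, outside the first disc $|g(z)|\le C\min(1,|z|)$, so a root there satisfies $|\theta^2-\alpha^2|\le C\varepsilon\eta|\alpha|^3$.

Split $W=W_f+W_s$ into the fast part, from the first disc, and the slow part, from the other two. Write each as a contour integral and subtract the Brownian integrand, which is analytic in the first disc. For $i\le2$ and $0\le v\le w$ this gives

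$$|W_f^{(i)}(v)|\le C\varepsilon\eta^{1-i}e^{-v/(2\eta)},\qquad|W_s^{(i)}(v)-W_0^{(i)}(v)|\le\mathcal P\varepsilon\eta\,e^{rv}. \tag{B.3}$$

The part of $D$ that involves only $W_s$ is a double contour integral with numerator $(\theta-\theta')e^{\theta v+\theta'w}$. If the two small discs are disjoint, each contains one simple root by Rouché's theorem, and the two diagonal terms vanish. If they overlap, then $rw\le1$. In both cases this part of $D$, and its derivative, differ from the Brownian ones by at most $\mathcal P\varepsilon\eta e^{r(w-v)}$.

By (B.3), the rest of $D$ is at most $\mathcal P\varepsilon e^{-v/(4\eta)}e^{r(w-v)}$. For $v\ge w/2$ its derivative is at most $\mathcal P\varepsilon\eta e^{r(w-v)}$. Now use $W(0)=0$ and $D(w)=0$, and put $b(v)=\eta/(\eta+v)$. We get

$$|W-W_0|(v)\le\mathcal P\varepsilon\,b(v)\,ve^{rv},\qquad|D-D_0|(v)\le\mathcal P\varepsilon\,b(v)\,(w-v)e^{r(w-v)},$$

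and $|D'(w)+4|\le\mathcal P\varepsilon\eta$.

If $s$ is at distance at least one from $(-\infty,-\pi^2/(2w^2)]$, then $|W_0(w)|\ge e^{rw}/\mathcal P$. For small $\eta$ the same holds for $W(w)$. Define

$$\Theta=\max\{xy,(w-x)(w-y)\},\qquad R=\min\{3w-x-y,\ w+x+y\}\in[w,2w].$$

For these $s$, (B.1) gives

$$|\hat p_1-\hat p_0|\le\mathcal P\,\varepsilon\,(b(x)+b(y))\,\Theta\,e^{-rR}. \tag{B.4}$$

*Third step: large $s$.* Let $|s|\ge Y$ and $|\arg s|\le3\pi/4$. We have $\Psi(\theta)=\frac12\theta^2(1+O(\varepsilon))$ when $\operatorname{Re}\theta\ge0$ or $|\theta|\ge2/\eta$. By Rouché's theorem, $\Psi=s$ has exactly one root in the closed right half-plane. It is $\theta_+=\alpha(1+O(\varepsilon))$, and $|\Psi'(\theta_+)|$ is of order $|\alpha|$.

Integrating around a left half-disc of radius $C(|s|+1/\eta)$ shows that $W(v)-e^{\theta_+v}/\Psi'(\theta_+)$, with two derivatives, is bounded by $(|s|/\eta)^C$. Since $w\operatorname{Re}\theta_+\ge c|s|^{3/8}\ge c\Lambda^3$, the exponential term dominates $W(w)$, which is therefore not zero. The products of two growing exponentials cancel in $D$ and $D'$. Hence $|\hat p_1|\le(|s|/\eta)^C$, and the same bound holds for $\hat p_0$.

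*Fourth step: inversion.* Set

$$(s_0,E)=\big(R^2/2,\ e^{-R^2/2}\big)\ \text{ if }w\ge3,\qquad(s_0,E)=\big(1-\tfrac{\pi^2}{2w^2},\ e^{-\pi^2/(2w^2)}\big)\ \text{ if }w<3 .$$

Use the contour made of the segment from $s_0-iY$ to $s_0+iY$, the horizontal segments from its ends to $-Y\pm iY$, and the rays $\arg s=\pm3\pi/4$. By the previous two steps, $W(w)$ has no zeros on or to the right of it.

On the horizontal segments, $rR\ge c\Lambda^3$ and $\operatorname{Re}s\le2\Lambda^2$. On the rays, $|e^s|=e^{-|s|/\sqrt2}$. These parts contribute at most $Ce^{-c\Lambda^2}$.

On the vertical segment, $r\ge R$ if $w\ge3$. In both cases $r\ge c|\operatorname{Im}s|^{1/2}$ once $|\operatorname{Im}s|\ge|s_0|$. Integrating (B.4) gives

$$|p_1-p_0|\le e_1+e_2,\qquad e_1=C(w+1/w)^C\varepsilon\,(b(x)+b(y))\,\Theta E,\qquad e_2=Ce^{-c\Lambda^2}. \tag{B.5}$$

*Fifth step: the Brownian density from below.* We claim that

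$$p_0\ge c(w+1/w)^{-C}\,\Theta E. \tag{B.6}$$

By symmetry assume $x+y\ge w$, so that $\Theta=xy$ and $R=3w-x-y$. Both terms in (B.2) are transforms of non-negative functions, and we keep only the first.

If $w\ge3$, expand this term in powers of $e^{-2\alpha w}$. With $\varphi$ the standard Normal density, its inverse transform at time one is

$$4\sum_{l\ge0}\binom{l+2}2\int_0^{2x}\!\!\int_0^{2y}\varphi^{(4)}(R+2lw+u+v)\,dv\,du .$$

We have $\varphi^{(4)}\ge\varphi$ on $[3,\infty)$. Keeping only $l=0$, $u\le x/w^2$ and $v\le y/w^2$ gives (B.6).

If $w<3$, view the term as twice a convolution of three factors. The factor $\sinh\alpha x/\sinh\alpha w$ is the transform of the time at which Brownian motion from $x$ leaves $(0,w)$ through $w$. This defective law gives mass at least $cx$ to $[0,1/4]$, and the same holds with $y$ in place of $x$.

The third factor $\alpha/\sinh\alpha w$ is the transform of $w^{-3}f(t/w^2)$. Here $f$ is the density of the time a three-dimensional Bessel process takes from $0$ to $1$. It is positive and continuous, with $f(t)\sim\pi^2e^{-\pi^2t/2}$ as $t\to\infty$. So $w^{-3}f(t/w^2)\ge cE$ for $t\in[1/2,1]$, and (B.6) follows.

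*Conclusion.* By (B.5), $(\sqrt{p_1}-\sqrt{p_0})^2\le4e_1^2/p_0+2e_2$. We have $\int_0^\infty b(v)^2dv=\eta$ and $E\le Ce^{-c(w^2+w^{-2})}$. By (B.6), the integral over $(x,y,w)$ is at most $C\varepsilon^2\eta+Ce^{-c\Lambda^2}$. The last term is smaller than any power of $\eta$. •

**Proof of Theorem 5.1.** Measured from their opens, the bars are independent and identically distributed. Take $\eta=c\,n^{-1/(2\gamma+1)}$. By Lemma B.1, the squared Hellinger distance between the two samples is at most $Cn\eta^{2\gamma+1}$. For small $c$ their total variation distance is therefore at most $1/2$. The values of $\theta_j$ differ by a multiple of $\eta^{\gamma-j}$, and the two-point testing bound gives the result. •

**Proof of Proposition 5.2.** As in Jacod and Reiss (2014), we match two characteristic functions on a long interval.

Choose a real Schwartz function $\zeta$ with $\int e^{i\xi y}\zeta(y)dy=1+i\xi-\xi^2/2$ for $|\xi|\le1$. By adjusting its Fourier transform on $1<|\xi|<2$, we can make $\zeta$ vanish to order $2m+2$ at zero. Then $|\zeta|\le\bar\zeta$, where $\bar\zeta(y)=Cy^{2m+2}(1+y^2)^{-m-4}$.

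Consider two Lévy processes with mean zero. The first has $\sigma^2=1$ and Lévy density $c_0\eta^{\gamma-3}\bar\zeta(y/\eta)$. The second has $\sigma^2=1-c_0\eta^\gamma$ and Lévy density $c_0\eta^{\gamma-3}(\bar\zeta+\zeta)(y/\eta)$. For small $c_0$ both lie in $\mathcal M_L$. Their values of $\theta_j$ differ by $c_0\eta^{\gamma-j}$ for $j<\gamma$.

The characteristic functions of the increments agree for $|\xi|\le1/\eta$, and both are bounded by $e^{-\xi^2/4}$. So the densities differ uniformly by at most $Ce^{-c/\eta^2}$. The variances are bounded, so Chebyshev's inequality gives a bound of the same form in $L^1$. With $\eta=c'(\log n)^{-1/2}$ and $c'$ small, the total variation distance between the samples tends to zero, and the two-point bound applies. •

**Proof of Corollary 5.3.** Lévy processes have periodic coefficients, so Theorem 5.1 gives the lower bound.

For the upper bound, shift each bar by an integer so that its open lies in $[-1/2,1/2)$. By periodicity, (2.2) holds for the shifted bars, and Section A.4 applies to them unchanged. Lemma A.1(d) now holds around every level. Hence, from any state, the shifted opens enter $V$ within a fixed number of steps with probability bounded below. It follows that $N_n\ge cn$ outside an event of exponentially small probability, and (3.6) gives the upper bound. •
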